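\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\SetKwInOut{Require}{Require}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Restart beyond Quadratic Growth:\\
a Fast Gradient Method under an Error Bound on the Smooth Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restart FISTA minimizes a composite convex function $h+\Psi$ in $O(\mu^{-1/2}\ln(1/\epsilon))$ iterations under a quadratic growth condition with parameter $\mu$. In Lasso problems and in parametric quadratic programs, $\mu$ changes with the weights and right-hand sides, and it can be arbitrarily small for a fixed matrix. We replace quadratic growth by an error bound, with parameter $\nu$, on the smooth term alone. This bound holds whenever $h$ is a $1$-strongly convex function of $Ax$ plus a linear term and $\Psi$ is any separable closed convex function, and $\nu$ then depends only on $A$ and on the metric. Under the error bound, a new restart scheme finds a subgradient of norm at most $\epsilon$ in $O(\nu^{-1/2}\ln^2(1/\epsilon))$ iterations. If quadratic growth also holds, it converges linearly and needs $O(\nu^{-1/2}\ln(2+\nu/\mu)\ln(1/\epsilon))$ iterations. The scheme uses gradients of $h$ and proximal steps of varying length for $\Psi$, and is not given $\nu$, $\mu$ or the optimal value. For Lasso problems, feasible strictly convex quadratic programs and solvable linear programs, we obtain iteration bounds that depend only on the matrices and, through a squared logarithm, on the relative accuracy. For span methods we prove that the cost of reducing the gradient by a fixed factor is optimal up to a constant and that the squared logarithm is necessary. A lower bound equal to the full product of the three factors remains open.
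\end{abstract}

\subsubsection*{Keywords}
Fast gradient method, restart, quadratic functional growth, error bound, complexity certification, linear programming.

\section{Introduction}

Fast gradient methods \cite{Nesterov04}, and FISTA \cite{Beck09} in particular, minimize the sum of a smooth convex function $h$ and a simple convex function $\Psi$ at the rate $O(1/k^2)$. Restarting them often gives much faster convergence \cite{Donoghue15}. The usual explanation is the quadratic functional growth condition: if it holds with parameter $\mu$, a suitable restart period yields accuracy $\epsilon$ in $O(\mu^{-1/2}\ln(1/\epsilon))$ iterations \cite{Necoara19}.

Alamo, Krupa and Limon \cite{Alamo19} showed that neither $\mu$ nor the optimal value $f^*$ has to be known. Their scheme, started at $r_0$, reduces the norm of the composite gradient mapping to $\epsilon$ within
\begin{equation}\label{eq:source}
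\frac{16}{\sqrt{\mu}}\left\lceil\ln\left(1+\frac{2(f(r_0)-f^*)}{\epsilon^2}\right)\right\rceil
\end{equation}
iterations. Related schemes and better constants can be found in \cite{Fercoq17,Alamo21,Aujol23,Aujol24}, and adaptation to more general growth conditions in \cite{Jiang26,Wu26,Kuruzov26}. Under quadratic growth, all these bounds retain the factor $\mu^{-1/2}$.

This factor is an obstacle in the two applications that motivate \cite{Alamo19}, the Lasso and embedded model predictive control. There, many problems with the same matrices have to be solved, and one would like a single iteration bound for all of them. The known estimates of $\mu$ involve the linear term of the objective and the initial level set \cite{Necoara19}, and the infimum of $\mu$ over such a family can be zero. The error bound constants used for primal-dual and splitting methods also depend on the data vectors \cite{Applegate23,Pena21}. The certificates for the dual fast gradient method in \cite{Richter13,Patrinos14} do cover a family of problems, but they grow as a power of $1/\epsilon$.

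The closest result that we know of is due to Cole, Hertrich, Tao and V\'egh \cite{Cole24}, and concerns linear programs. They combine a restarted fast gradient method with variable fixing. Their number of gradient steps is polynomial in the dimensions, cubic in a circuit imbalance measure of the matrix, and cubic in the logarithm of the accuracy and the remaining data.

In this paper we show that the square root has to be paid only for the smooth term. The starting point is a fast gradient method with a new guarantee, valid for every composite convex problem (Property~\ref{prop:AFG}). It bounds the final subgradient by two terms. The first involves only $h$. The second is the decrease of the objective, and its weight can be made small at a logarithmic cost. We control the first term by an error bound with parameter $\nu$, which for the problems above depends only on the matrices (Property~\ref{prop:structure}). Under this bound, restarting the method replaces the factor $\mu^{-1/2}$ of \eqref{eq:source} by
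\[
\frac{1}{\sqrt\nu}\,\ln\left(2+\nu\min\left\{\frac1\mu,\frac{f(r_0)-f^*}{\epsilon^2}\right\}\right),
\]
up to an absolute constant (Property~\ref{prop:restart}). The value $\mu=0$ is allowed. If only quadratic growth holds, the same scheme retains the order of \eqref{eq:source}.

Section~\ref{sec:formulation} states the problem. The fast gradient method is presented in Section~\ref{sec:AFG}, the error bound in Section~\ref{sec:EB}, and the restart scheme in Section~\ref{sec:restart}. Section~\ref{sec:applications} treats Lasso problems, quadratic programs and linear programs. Lower bounds are given in Section~\ref{sec:lower} and conclusions in Section~\ref{sec:conclusions}. The proofs are collected in the Appendix.

\subsubsection*{Notation}
We write $\ip{x}{y}\doteq x\T y$, and $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm. For $R\succ0$, $\|x\|_R\doteq\sqrt{x\T Rx}$ and $\|x\|_*\doteq\|x\|_{R^{-1}}$. The Frobenius norm is $\|\cdot\|_F$, and $\log_2^+t\doteq\max\{0,\log_2t\}$. The indicator function of a set $\cX$ is $I_\cX$. The effective domain and the subdifferential of a convex function $F$ are $\dom F$ and $\partial F$. A vector $v$ is \emph{basic} for a matrix $A$ if the columns of $A$ indexed by the nonzero entries of $v$ are linearly independent.

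\section{Problem Formulation}\label{sec:formulation}

We consider the problem
\begin{equation}\label{eq:OP}
f^*=\min_{x\in\cX}f(x),\qquad f\doteq h+\Psi,
\end{equation}
in the same setting as \cite{Alamo19}.

\begin{assumption}\label{as:basic}\mbox{}
\begin{enumerate}
\item The function $h:\R^n\to\R$ is convex and differentiable, and a matrix $R\succ0$ is known for which
\[
D_h(x,y)\doteq h(x)-h(y)-\ip{\nabla h(y)}{x-y}\le\tfrac12\|x-y\|_R^2,\qquad\forall x,y\in\R^n.
\]
\item The function $\Psi:\R^n\to(-\infty,\infty]$ and the set $\cX\subseteq\R^n$ are closed and convex.
\item The value $f^*$ is finite and the set $\Omega$ of minimizers of \eqref{eq:OP} is not empty.
\end{enumerate}
\end{assumption}

We denote by $\bar x$ the point of $\Omega$ closest to $x$ in the norm $\|\cdot\|_R$. We set $\Psi_\cX\doteq\Psi+I_\cX$ and $F\doteq h+\Psi_\cX$, so that $\partial F=\nabla h+\partial\Psi_\cX$. A standard consequence of (i) is \cite[Theorem 2.1.5]{Nesterov04}
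\begin{equation}\label{eq:coco}
\tfrac12\|\nabla h(x)-\nabla h(y)\|_*^2\le D_h(x,y),\qquad\forall x,y\in\R^n.
\end{equation}

An \emph{iteration} consists of one evaluation of $\nabla h$ and at most one proximal step, that is, one problem of the form
\[
\min_{z\in\cX}\ \Psi(z)+\ip{v}{z}+\tfrac t2\|z-y\|_R^2,\qquad t>0.
\]
FISTA uses $t=1$ only, whereas we let $t$ vary. For projections and shrinkage operators this does not change the cost of a step. Arithmetic is assumed to be exact.

Our goal is a point $x$ together with a subgradient $s\in\partial F(x)$ such that $\|s\|_*\le\epsilon$. This implies the exit condition of \cite{Alamo19}. Indeed, let $x^+$ be the result of the proximal step with $v=\nabla h(x)$, $y=x$ and $t=1$, and let $g(x)\doteq R(x-x^+)$ be the composite gradient mapping. Monotonicity of $\partial\Psi_\cX$ gives $\ip{s-g(x)}{x-x^+}\ge0$, and hence $\|g(x)\|_*\le\|s\|_*$.

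An initial point $r_0\in\dom F$ is fixed throughout. Quadratic growth will be needed only on its level set.

\begin{assumption}[Quadratic Functional Growth]\label{as:growth}
For a parameter $\mu\ge0$, every $x\in\cX$ with $f(x)\le f(r_0)$ satisfies
$f(x)-f^*\ge\frac\mu2\|x-\bar x\|_R^2$.
\end{assumption}

With $\mu=0$ this is no restriction. To see that $\mu$ is not determined by the matrix of a problem, consider the Lasso problem
\begin{equation}\label{eq:example}
h(x)=\tfrac14(x_1-x_2)^2,\qquad\Psi(x)=\alpha(|x_1|+|x_2|),\qquad\cX=\R^2,\qquad R=I,
\end{equation}
with $r_0=(1,1)$. Here $\Omega=\{0\}$ and $\mu\le2\alpha$. The iterates of FISTA stay on the diagonal, and the $k$-th step changes each coordinate by at most $k\alpha$. Whatever the restart rule, the number of iterations needed to cover half of the distance to $\Omega$ is therefore at least of order $\alpha^{-1/2}$.

\section{An Anchored Fast Gradient Method}\label{sec:AFG}

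Algorithm~\ref{alg:AFG} is the method that we will restart. It receives two points. The proximal steps start from $r$, and the first gradients are evaluated near the anchor $a$ when $\tau\ll\lambda$. In that case the first proximal steps are very long, and they shorten geometrically as $t_k$ grows.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Anchored Fast Gradient method (AFG)}\label{alg:AFG}
\Require{$a\in\R^n$, $r\in\dom F$, $0<\tau\le\lambda\le1$}
$t_0=\tau$, $\beta_0=\lambda$, $z_0=c_0=r$, $x_0=a+\frac\tau\lambda(r-a)$, $k=0$\;
\While{$\beta_k<1$}{
$\delta_k=t_k\sqrt{\beta_k}$,\quad $t_{k+1}=t_k+\delta_k$,\quad $\beta_{k+1}=\beta_k+\delta_k$\;
$y_k=(\beta_kx_k+\delta_kz_k)/\beta_{k+1}$\;
$z_{k+1}=\argmin_{z\in\cX}\ \Psi(z)+\ip{\nabla h(y_k)}{z}+\frac{t_k}2\|z-c_k\|_R^2+\frac{t_k^2}{2\delta_k}\|z-z_k\|_R^2$\;
$x_{k+1}=(\beta_kx_k+\delta_kz_{k+1})/\beta_{k+1}$\;
$c_{k+1}=(t_kc_k+\delta_kz_{k+1})/t_{k+1}$\;
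$k=k+1$\;
}
$p=\argmin_{z\in\cX}\ \Psi(z)+\ip{\nabla h(x_k)}{z}+\frac{t_k}2\|z-c_k\|_R^2$\;
$s=\nabla h(p)-\nabla h(x_k)+t_kR(c_k-p)$\;
\KwOut{$p$, $s$}
\end{algorithm}

\begin{property}\label{prop:AFG}
Suppose that Assumption~\ref{as:basic} holds, and let $[p,s]=\mathrm{AFG}(a,r,\lambda,\tau)$. Then,
\begin{enumerate}
\item $s\in\partial F(p)$ and
\begin{equation}\label{eq:key}
\tfrac12\|s\|_*^2\le(\lambda-\tau)\,D_h(a,p)+\tau\,\big(f(r)-f(p)\big).
\end{equation}
\item The number of iterations is at most $\big(4+\log_2(\lambda/\tau)\big)/\sqrt\lambda$.
\end{enumerate}
\end{property}
\noindent\emph{Proof:} See Appendix~\ref{app:AFG}.
\medskip

For $\tau=\lambda$, Property~\ref{prop:AFG} gives $\|s\|_*^2=O((f(r)-f^*)/k^2)$ after $k$ iterations. This is the known rate of OGM-G \cite{Kim21} and FISTA-G \cite{Lee21}, and from those works we take the idea of using the output as the reference point of the analysis. The new case is $\tau\ll\lambda$. The function $\Psi$ appears in \eqref{eq:key} only with the weight $\tau$, and halving this weight adds only $\lambda^{-1/2}$ to the iteration bound.

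The sequences $x_k,y_k,z_k$ are coupled as in \cite{Tseng08}. The center $c_k$ is a version of recursive, or accumulative, regularization \cite{AllenZhu18,Lan23} that is updated at every iteration. Sweeping an implicit step through a geometric range goes back to the alternating direction method for linear systems \cite{Peaceman55}.

\section{An Error Bound on the Smooth Term}\label{sec:EB}

In order to restart Algorithm~\ref{alg:AFG}, we need to bound the term $D_h(a,p)$ of \eqref{eq:key}.

\begin{assumption}[Error Bound on the Smooth Term]\label{as:EB}
For a parameter $\nu\in(0,1]$,
\[
D_h(x,y)\le\frac1{2\nu}\big(\|s\|_*+\|s'\|_*\big)^2
\qquad\text{whenever }s\in\partial F(x),\ s'\in\partial F(y).
\]
\end{assumption}

For a Lasso problem, this says that a point with a small subgradient has nearly the optimal fitted values $Ax$. The point itself may be far from $\Omega$. The following property shows that the assumption holds uniformly over large families of problems.

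\begin{property}\label{prop:structure}
Suppose that Assumption~\ref{as:basic} holds and that
\[
h(x)=\varphi(Ax)+\ip{q}{x},\qquad\Psi_\cX(x)=\sum_i\psi_i\big((Cx)_i\big),
\]
where $A\ne0$ and $C$ are matrices, $\varphi$ is differentiable and $1$-strongly convex for $\|\cdot\|_2$, and each $\psi_i:\R\to(-\infty,\infty]$ is closed and convex. Then,
\begin{enumerate}
\item Assumption~\ref{as:EB} holds with a parameter $\nu$ that depends only on $A$, $C$ and $R$.
\item If $C=I$, it holds with
\begin{equation}\label{eq:nu}
\nu(A,R)\doteq\min\left\{\frac{\|Av\|_2^2}{\|v\|_R^2}\ :\ v\ne0\text{ is basic for }A\right\}.
\end{equation}
\end{enumerate}
\end{property}
\noindent\emph{Proof:} See Appendix~\ref{app:structure}.
\medskip

The proof is a classical proximity argument, of the kind used for separable convex programs in \cite{Hochbaum90}; see also \cite{Hoffman52,Stewart89}. It requires no growth of the functions $\psi_i$, which need not be piecewise linear or quadratic.

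For diagonal $R$, the number $\nu(A,R)$ is the smallest eigenvalue that occurs in a nonsingular principal submatrix of $R^{-1/2}A\T AR^{-1/2}$. In example \eqref{eq:example} it equals $1/2$ for every $\alpha$. Like other Hoffman constants, it can be exponentially small in the dimension, and a given instance may satisfy Assumption~\ref{as:EB} with a much larger parameter. For this reason the scheme of the next section does not use its value.

\section{A Restart Scheme without Quadratic Growth}\label{sec:restart}

Algorithm~\ref{alg:restart} keeps an anchor $a$, a subgradient $d\in\partial F(a)$, and the anchor $r$ of lowest objective value so far. A run of AFG is \emph{accepted} if it halves the norm of the subgradient. Otherwise it is \emph{rejected}, and at least one of the two terms on the right of \eqref{eq:key} is responsible. If the second term is large, a \emph{doubling step} increases $m$, which reduces $\tau$. If it is not, a \emph{reduction step} decreases $\lambda$. As in \cite{Alamo19}, unknown parameters are thus found by doubling, but here there are two of them.

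\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Restart AFG}\label{alg:restart}
\Require{$r_0\in\dom F$, $\epsilon\ge0$}
$[a,d_0]=\mathrm{AFG}(r_0,r_0,1,1)$\;
$d=d_0$, $r=a$, $\lambda=1$, $m=4$\;
\While{$\|d\|_*>\epsilon$}{
$\tau=2^{4-m}\lambda$\;
$[p,s]=\mathrm{AFG}(a,r,\lambda,\tau)$\;
\uIf{$\|s\|_*\le\frac12\|d\|_*$}{
$a=p$, $d=s$\;
\lIf{$f(p)<f(r)$}{$r=p$}
}
\uElseIf{$\tau\,(f(r)-f(p))>\frac14\|s\|_*^2$}{$m=2m$\;}
\Else{$\lambda=\lambda/4$, $m=4$\;}
}
\KwOut{$a$, $d$}
\end{algorithm}

The next property is the main result of the paper.

\begin{property}\label{prop:restart}
Suppose that Assumption~\ref{as:basic} holds and that Assumption~\ref{as:growth} holds with $\mu\ge0$. Let $\nu\in(0,1]$ be such that either Assumption~\ref{as:EB} holds with parameter $\nu$, or $\nu\le\mu$. Suppose that $\epsilon>0$ and $\Delta\doteq f(r_0)-f^*>0$, and define
\[
\mu_\epsilon\doteq\max\left\{\mu,\frac{2\epsilon^2}\Delta\right\},\qquad
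\bar n\doteq\frac{23}{\sqrt\nu}\left(4+\log_2^+\frac\nu{\mu_\epsilon}\right).
\]
Then, in Algorithm~\ref{alg:restart},
\begin{enumerate}
\item $\|d_0\|_*^2\le2\Delta$.
\item No run of AFG takes more than $\bar n$ iterations.
\item A pair with $d\in\partial F(a)$ and $\|d\|_*\le\epsilon$ is returned after a total number of iterations of at most
\[
\frac{23}{\sqrt\nu}\left(4+\log_2^+\frac\nu{\mu_\epsilon}\right)\left(8+\log_2^+\frac{\|d_0\|_*}\epsilon\right).
\]
\end{enumerate}
\end{property}
\noindent\emph{Proof:} See Appendix~\ref{app:restart}.
\medskip

With $T\doteq\ln(2+\Delta/\epsilon^2)$, the same algorithm therefore has the following three guarantees. None of them contains the dimension explicitly.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Condition satisfied & Number of iterations\\\hline
Quadratic growth, $\mu\in(0,1]$ & $O(\mu^{-1/2}\,T)$, as in \eqref{eq:source}\\\hline
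Error bound on the smooth term & $O(\nu^{-1/2}\,T^2)$\\\hline
Both & $O(\nu^{-1/2}\ln(2+\nu/\mu)\,T)$\\\hline
\end{tabular}
\end{center}

Without quadratic growth, a small subgradient does not imply a small error in the objective. A small regularization provides such a guarantee at the same order of cost.

\begin{property}\label{prop:value}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:EB} hold, and let $\omega\in(0,1]$. Run Algorithm~\ref{alg:restart} with $\epsilon=0$ and with $\Psi$ replaced by $\Psi+\frac\omega2\|\cdot-r_0\|_R^2$. After at most
\[
\frac{92}{\sqrt\nu}\left(9+\log_2\frac1\omega\right)^2
\]
iterations, the current anchor and all later ones satisfy $f(a)-f^*\le\omega\,\|r_0-\bar r_0\|_R^2$.
\end{property}
\noindent\emph{Proof:} See Appendix~\ref{app:value}.
\medskip

The bound of \cite{Beck09} for FISTA needs about $\sqrt{2/\omega}$ iterations for the same conclusion.

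\section{Complexity Certification}\label{sec:applications}

We now derive iteration bounds that do not involve the data vectors. In each case an iteration consists of matrix-vector products and a componentwise shrinkage or clipping.

\begin{property}\label{prop:applications}
Let $\epsilon\in(0,1]$. With the objective and the value of $\omega$ specified in Appendix~\ref{app:applications}, the procedure of Property~\ref{prop:value} has the following guarantees.
\begin{enumerate}
\item \emph{(Lasso and other separable penalties.)} Let $f(x)=\frac12\|Ax-b\|_2^2+\sum_i\psi_i(x_i)$ have a minimizer, where $A\ne0$ and the $\psi_i$ are proper, closed and convex. Let $R\succeq A\T A$ be diagonal and positive definite, and let $\nu=\nu(A,R)$. A point $a$ with $f(a)-f^*\le\epsilon\|r_0-\bar r_0\|_R^2$ is found within
\[
92\,\nu^{-1/2}\big(9+\log_2(1/\epsilon)\big)^2\quad\text{iterations.}
\]

\item \emph{(Parametric quadratic programs.)} Let $Q\succ0$ and $G\ne0$. Let $R\succeq GQ^{-1}G\T$ be diagonal and positive definite, and let a number $\nu$ with $0<\nu\le\nu(Q^{-1/2}G\T,R)$ be given. For any $q$ and $w$ such that
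\[
\min_u\ \tfrac12u\T Qu+q\T u\quad\text{subject to}\quad Gu\le w
\]
is feasible, denote its solution by $u^*$, and let $u_0\doteq-Q^{-1}q$. A point $u$, not necessarily feasible, with $\|u-u^*\|_Q\le\epsilon\|u_0-u^*\|_Q$ is found within
\[
92\,\nu^{-1/2}\big(10+\log_2(1/(\nu\epsilon^2))\big)^2\quad\text{iterations.}
\]

\item \emph{(Linear programs.)} Suppose that the problem
\[
v^*=\min_x\ c\T x\quad\text{subject to}\quad Ax=b,\quad0\le x\le x^{\max}
\]
has a solution, where $x^{\max}\in(0,\infty]^n$. Let $B\doteq\|b\|_2+\|A\|_2\|x^{\max}\|_2$, infinite entries being left out of the last norm, and suppose that $A$, $c$ and $B$ are nonzero. Let $\sigma$ be the least singular value of a submatrix formed by linearly independent columns of $A$, and let $\chi\ge\|A\|_2/\sigma$ be given. A point $a$ with
\[
0\le a\le x^{\max},\qquad\|Aa-b\|_2\le\epsilon B,\qquad c\T a\le v^*+\epsilon B\|c\|_2/\|A\|_2
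\]
is found within $92\,\chi\big(15+\log_2(\chi^3/\epsilon^2)\big)^2$ iterations.
\end{enumerate}
\end{property}
\noindent\emph{Proof:} See Appendix~\ref{app:applications}.
\medskip

In linear model predictive control, the state and the reference enter only through $q$ and $w$. Claim (ii) thus gives one certificate for all feasible states, with no Slater or strict complementarity margin.

To compare claim (iii) with \cite{Cole24}, let $\kappa$ be the circuit imbalance of $[A\;\,I]$, that is, the largest absolute value of an entry in its simplex tableaux. The inverse of any nonsingular square submatrix of $A$ is part of such a tableau, so $1/\sigma\le\kappa\operatorname{rank}(A)$. Our bound is therefore linear in $\kappa$, up to the squared logarithm.

\section{Lower Bounds}\label{sec:lower}

In this section $R=I$, $\cX=\R^n$ and $r_0=0$.

\begin{definition}[Span Method]
A span method generates subspaces $V_0=\{0\},V_1,V_2,\dots$ At each call it selects $v\in V_k$ and obtains $V_{k+1}$ by adjoining one vector to $V_k$. This vector is either $\nabla h(v)$ or, for some $\gamma>0$, the minimizer of $\gamma\Psi+\frac12\|\cdot-v\|_2^2$. The selections may depend on the problem in any way.
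\end{definition}

Algorithm~\ref{alg:restart} is a span method with at most two calls per iteration, and so is FISTA with any restart rule.

\begin{property}\label{prop:lower}
Let $N\ge1$. In each of the following cases there are quadratic functions $h$ and $\Psi$, with $\Psi$ separable, that satisfy Assumptions~\ref{as:basic}, \ref{as:growth} and~\ref{as:EB} with the given parameters, and for which the stated inequality holds for every span method and every $x\in V_N$.
\begin{enumerate}
\item If $0<\mu\le\nu\le\frac12$,
\[
\|\nabla f(x)\|_2\ge\min\left\{\frac12,\ \frac\nu\mu\,e^{-4N\sqrt\nu}\right\}\|\nabla f(0)\|_2.
\]
\item If $0<\mu<\nu=\frac12$,
\[
\|\nabla f(x)\|_2\ge\frac1{8(N+2)^2}\exp\left(-\frac{\pi^2(N+1)}{\ln(\nu/\mu)}\right)\|\nabla f(0)\|_2.
\]
\end{enumerate}
\end{property}
\noindent\emph{Proof:} See Appendix~\ref{app:lower}.
\medskip

By claim (i), multiplying the gradient norm by $\theta<1/2$ requires at least $\frac14\nu^{-1/2}\ln(\nu/(\mu\theta))$ calls. Hence Property~\ref{prop:restart} is optimal up to a constant when $\theta$ is fixed, and also when $\nu/\mu$ is fixed. The example uses the delay that an isolated small eigenvalue causes in the conjugate gradient method \cite{Axelsson86}.

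Claim (ii) shows that, for fixed $\nu$, the exponent of the linear rate must deteriorate like $1/\ln(\nu/\mu)$, as it does in Property~\ref{prop:restart}. If we take $\ln(\nu/\mu)=\sqrt{N+1}$ and use $\Delta\le\|\nabla f(0)\|_2^2/(2\mu)$, which holds because the example is $\mu$-strongly convex, we obtain $\|\nabla f(x)\|_2^2\ge\Delta\,e^{-O(\sqrt N)}$. Without quadratic growth, a span method therefore needs a number of calls of order $\ln^2(\Delta/\epsilon^2)$, even for $\nu=1/2$. The proof rests on the singular values of Cauchy matrices, whose decay is studied in \cite{Beckermann17}.

\section{Conclusions}\label{sec:conclusions}

Under an error bound on the smooth term, the quadratic growth parameter has only a logarithmic effect on the complexity of composite convex minimization. It can be dispensed with at the price of a second factor $\ln(1/\epsilon)$, and one restart scheme achieves both bounds without knowing the parameters. For Lasso problems, strictly convex quadratic programs and linear programs, this gives polylogarithmic certificates that depend on the matrices alone.

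We have not shown that the full product $\nu^{-1/2}\ln(\nu/\mu)\ln(1/\epsilon)$ is necessary when its three factors are all large. We have also not studied the scheme numerically. Its long proximal steps can amplify rounding errors, and this should be analyzed before an embedded implementation.

\begin{thebibliography}{99}\small
\bibitem{Nesterov04} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Beck09} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\bibitem{Donoghue15} B. O'Donoghue and E. Cand\`es, ``Adaptive restart for accelerated gradient schemes,'' \emph{Found. Comput. Math.}, vol.~15, 2015.
\bibitem{Necoara19} I. Necoara, Y. Nesterov, and F. Glineur, ``Linear convergence of first order methods for non-strongly convex optimization,'' \emph{Math. Program.}, vol.~175, 2019.
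\bibitem{Alamo19} T. Alamo, P. Krupa, and D. Limon, ``Restart FISTA with global linear convergence,'' arXiv:1906.09126, 2019.
\bibitem{Fercoq17} O. Fercoq and Z. Qu, ``Adaptive restart of accelerated gradient methods under local quadratic growth condition,'' arXiv:1709.02300, 2017.
\bibitem{Alamo21} T. Alamo, P. Krupa, and D. Limon, ``Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition,'' arXiv:2102.12387, 2021.
\bibitem{Aujol23} J.-F. Aujol, L. Calatroni, C. Dossal, H. Labarri\`ere, and A. Rondepierre, ``Parameter-free FISTA by adaptive restart and backtracking,'' arXiv:2307.14323, 2023.
\bibitem{Aujol24} J.-F. Aujol, C. Dossal, H. Labarri\`ere, and A. Rondepierre, ``Heavy ball momentum for non-strongly convex optimization,'' arXiv:2403.06930, 2024.
\bibitem{Jiang26} L. Jiang, K. Tang, and Z. Zhang, ``Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness,'' arXiv:2607.11878, 2026.
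\bibitem{Wu26} Y. Wu and B. Grimmer, ``A parameter-free restart scheme without logarithmic overheads in sublinear regimes,'' arXiv:2605.30502, 2026.
\bibitem{Kuruzov26} I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov, ``Universal restart-free proximal acceleration with upper and lower curvature adaptation,'' arXiv:2611.41731, 2026.
\bibitem{Applegate23} D. Applegate, O. Hinder, H. Lu, and M. Lubin, ``Faster first-order primal-dual methods for linear programming using restarts and sharpness,'' \emph{Math. Program.}, vol.~201, 2023.
\bibitem{Pena21} J. Pe\~na, J. C. Vera, and L. F. Zuluaga, ``Linear convergence of the Douglas-Rachford algorithm via a generic error bound condition,'' arXiv:2111.06071, 2021.
\bibitem{Richter13} S. Richter, C. N. Jones, and M. Morari, ``Certification aspects of the fast gradient method for solving the dual of parametric convex programs,'' \emph{Math. Methods Oper. Res.}, vol.~77, 2013.
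\bibitem{Patrinos14} P. Patrinos and A. Bemporad, ``An accelerated dual gradient-projection algorithm for embedded linear model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{Cole24} R. Cole, C. Hertrich, Y. Tao, and L. A. V\'egh, ``A first order method for linear programming parameterized by circuit imbalance,'' in \emph{Proc. IPCO}, 2024.
\bibitem{Kim21} D. Kim and J. A. Fessler, ``Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions,'' \emph{J. Optim. Theory Appl.}, vol.~188, 2021.
\bibitem{Lee21} J. Lee, C. Park, and E. K. Ryu, ``A geometric structure of acceleration and its role in making gradients small fast,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{Tseng08} P. Tseng, ``On accelerated proximal gradient methods for convex-concave optimization,'' manuscript, 2008.
\bibitem{AllenZhu18} Z. Allen-Zhu, ``How to make the gradients small stochastically: even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.
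\bibitem{Lan23} G. Lan, Y. Ouyang, and Z. Zhang, ``Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization,'' arXiv:2310.12139, 2023.
\bibitem{Peaceman55} D. W. Peaceman and H. H. Rachford, ``The numerical solution of parabolic and elliptic differential equations,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~3, 1955.
\bibitem{Hochbaum90} D. S. Hochbaum and J. G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' \emph{J. ACM}, vol.~37, 1990.
\bibitem{Hoffman52} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\bibitem{Stewart89} G. W. Stewart, ``On scaled projections and pseudoinverses,'' \emph{Linear Algebra Appl.}, vol.~112, 1989.
\bibitem{Axelsson86} O. Axelsson and G. Lindskog, ``On the rate of convergence of the preconditioned conjugate gradient method,'' \emph{Numer. Math.}, vol.~48, 1986.
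\bibitem{Beckermann17} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, 2017.
\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

The change of variables $x\mapsto R^{1/2}x$ turns both algorithms and the three assumptions into their versions with $R=I$. In Appendices~\ref{app:AFG}, \ref{app:restart} and~\ref{app:value} we therefore take $R=I$ and write $\|\cdot\|$ for both $\|\cdot\|_R$ and $\|\cdot\|_*$.

\subsection{Proof of Property~\ref{prop:AFG}}\label{app:AFG}

\textbf{Second claim.} We prove it first, since it shows that the loop ends. We have $\beta_k=\lambda-\tau+t_k\ge\max\{\lambda,t_k\}$ and $t_{k+1}=t_k(1+\sqrt{\beta_k})$. In every pass of the loop, $t_k\le\beta_k<1$.

Since $1+\theta\ge2^\theta$ on $[0,1]$, we have $t_k\ge\tau\,2^{k\sqrt\lambda}$. Hence at most $1+\lambda^{-1/2}\log_2(\lambda/\tau)$ passes have $t_k<\lambda$.

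In the remaining passes, $t_k^{-1/2}\in(1,\lambda^{-1/2}]$. By concavity, $1-(1+\theta)^{-1/2}\ge(1-2^{-1/2})\theta\ge\theta/4$ on $[0,1]$. Therefore
\[
t_k^{-1/2}-t_{k+1}^{-1/2}\ge t_k^{-1/2}\Big(1-(1+\sqrt{t_k})^{-1/2}\Big)\ge\tfrac14,
\]
and there are at most $4(\lambda^{-1/2}-1)+1$ such passes. Adding the two gradient evaluations after the loop gives the claim.

\medskip\noindent\textbf{First claim.} Let $K$ be the final value of $k$. The optimality condition for $p$ reads $-\nabla h(x_K)+t_K(c_K-p)\in\partial\Psi_\cX(p)$, that is,
\begin{equation}\label{eq:subp}
s-\nabla h(p)\in\partial\Psi_\cX(p).
\end{equation}
Thus $s\in\partial F(p)$. Define
\[
\phi(x)\doteq D_h(x,p),\qquad e_k\doteq z_k-p,\qquad w_k\doteq t_k(c_k-p)-s,
\]
\[
E_k\doteq\beta_k\,\phi(x_k)+\frac{t_k^2}2\|e_k\|^2-\frac12\|w_k\|^2.
\]
We show that $E_{k+1}\le E_k$ for $0\le k<K$.

The function $\phi$ is convex, satisfies the same smoothness inequality as $h$, and vanishes at $p$. We have $x_{k+1}-y_k=\delta_k(e_{k+1}-e_k)/\beta_{k+1}$ and $\delta_k^2/\beta_{k+1}\le t_k^2$. Using smoothness at $y_k$, and then convexity at $x_k$ and at $p$, we obtain
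\begin{align}
\beta_{k+1}\phi(x_{k+1})
&\le\beta_k\big(\phi(y_k)+\ip{\nabla\phi(y_k)}{x_k-y_k}\big)\nonumber\\
&\quad+\delta_k\big(\phi(y_k)+\ip{\nabla\phi(y_k)}{z_{k+1}-y_k}\big)+\frac{t_k^2}2\|e_{k+1}-e_k\|^2\nonumber\\
&\le\beta_k\phi(x_k)+\delta_k\ip{\nabla\phi(y_k)}{e_{k+1}}+\frac{t_k^2}2\|e_{k+1}-e_k\|^2.\label{eq:descent}
\end{align}
The optimality condition for $z_{k+1}$ is
\[
-\nabla h(y_k)-t_k(z_{k+1}-c_k)-\frac{t_k^2}{\delta_k}(e_{k+1}-e_k)\in\partial\Psi_\cX(z_{k+1}).
\]
We combine it with \eqref{eq:subp} through the monotonicity of $\partial\Psi_\cX$. Since $\nabla\phi(y_k)=\nabla h(y_k)-\nabla h(p)$ and $-t_k(z_{k+1}-c_k)-s=w_k-t_ke_{k+1}$, the result is
\begin{equation}\label{eq:monotone}
\delta_k\ip{\nabla\phi(y_k)}{e_{k+1}}\le\delta_k\ip{w_k}{e_{k+1}}-\delta_kt_k\|e_{k+1}\|^2-t_k^2\ip{e_{k+1}-e_k}{e_{k+1}}.
\end{equation}
The update of $c_k$ gives $w_{k+1}=w_k+\delta_ke_{k+1}$. We can thus use the identities
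\begin{align*}
\delta_k\ip{w_k}{e_{k+1}}&=\tfrac12\|w_{k+1}\|^2-\tfrac12\|w_k\|^2-\tfrac12\delta_k^2\|e_{k+1}\|^2,\\
\tfrac12\|e_{k+1}-e_k\|^2-\ip{e_{k+1}-e_k}{e_{k+1}}&=\tfrac12\|e_k\|^2-\tfrac12\|e_{k+1}\|^2.
\end{align*}
Substituting \eqref{eq:monotone} into \eqref{eq:descent} now yields
\[
\beta_{k+1}\phi(x_{k+1})-\tfrac12\|w_{k+1}\|^2+\tfrac12\big(t_k^2+2\delta_kt_k+\delta_k^2\big)\|e_{k+1}\|^2\le E_k.
\]
The left-hand side is $E_{k+1}$.

At the end of the run, $w_K=\nabla h(x_K)-\nabla h(p)$ by the definition of $s$. Inequality \eqref{eq:coco} gives $\frac12\|w_K\|^2\le\phi(x_K)$. As $\beta_K\ge1$, it follows that $E_K\ge0$. Consequently,
\[
0\le E_0=\lambda\phi(x_0)+\frac{\tau^2}2\|r-p\|^2-\frac12\|\tau(r-p)-s\|^2
=\lambda\phi(x_0)+\tau\ip{s}{r-p}-\frac12\|s\|^2.
\]
By convexity, $\lambda\phi(x_0)\le(\lambda-\tau)\phi(a)+\tau\phi(r)$. Finally, \eqref{eq:subp} gives
\[
\phi(r)+\ip{s}{r-p}=h(r)-h(p)+\ip{s-\nabla h(p)}{r-p}\le f(r)-f(p).
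\]
The last three relations prove \eqref{eq:key}.\qed

\subsection{Proof of Property~\ref{prop:structure}}\label{app:structure}

Let $s\in\partial F(x)$ and $s'\in\partial F(y)$. Let $\mathcal K$ be the cone of vectors $v$ such that, for every $i$, the entry $(Cv)_i$ is nonnegative, nonpositive or zero according to whether $(C(x-y))_i$ is positive, negative or zero. We first show that there is a vector $v$ with
\begin{equation}\label{eq:v}
v\in\mathcal K,\qquad Av=A(x-y),\qquad\|v\|_R\le\nu^{-1/2}\|A(x-y)\|_2.
\end{equation}
The first two conditions form a system of linear equations and inequalities, which $x-y$ satisfies. By Hoffman's theorem \cite{Hoffman52}, the distance from a point to the solution set of a feasible linear system is at most the norm of its violation times a constant that depends only on the coefficient matrix and the norms. We apply this at the origin, where the violation is $A(x-y)$. The matrix $C$ gives rise to finitely many cones $\mathcal K$, so \eqref{eq:v} can be met with some $\nu\in(0,1]$ that depends only on $A$, $C$ and $R$.

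If $C=I$, then $A(x-y)$ is a nonnegative combination of the columns of $A$, each multiplied by the sign of $x_i-y_i$. By Carath\'eodory's theorem for cones, linearly independent columns suffice. Hence $v$ can be chosen basic, and \eqref{eq:v} holds with $\nu=\nu(A,R)$. This number is at most $1$, because strong convexity of $\varphi$ and Assumption~\ref{as:basic} imply $A\T A\preceq R$.

Since $v\in\mathcal K$, for small $\theta>0$ each number $\theta(Cv)_i$ lies between $0$ and $(C(x-y))_i$. Moving two points of the real line towards each other by the same amount, at most their distance, does not increase the sum of the values of a convex function. Applying this to each $\psi_i$ gives
\[
\Psi_\cX(x-\theta v)+\Psi_\cX(y+\theta v)\le\Psi_\cX(x)+\Psi_\cX(y).
\]
We bound the two terms on the left from below with the subgradients $s-\nabla h(x)$ and $s'-\nabla h(y)$. This yields $\ip{s-s'}{v}\ge\ip{\nabla h(x)-\nabla h(y)}{v}$. The difference of gradients lies in the range of $A\T$, so $v$ can be replaced by $x-y$ on the right. Therefore
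\[
\ip{s-s'}{v}\ge D_h(x,y)+D_h(y,x)\ge D_h(x,y)+\tfrac12\|A(x-y)\|_2^2.
\]
Together with \eqref{eq:v}, this gives
\[
D_h(x,y)\le\nu^{-1/2}\|s-s'\|_*\|A(x-y)\|_2-\tfrac12\|A(x-y)\|_2^2\le\frac{\|s-s'\|_*^2}{2\nu},
\]
which proves both claims.\qed

\subsection{Proof of Property~\ref{prop:restart}}\label{app:restart}

For the initial run, \eqref{eq:key} reads $\frac12\|d_0\|^2\le f(r_0)-f(a)$. This proves the first claim and shows that $f(a)\le f(r_0)$ at that moment. It follows that at the start of every pass
\[
d\in\partial F(a),\qquad\|d\|>\epsilon,\qquad f(r)\le\min\{f(a),f(r_0)\}.
\]

\noindent\textbf{The objective gap.} We show that in every pass
\begin{equation}\label{eq:gap}
f(r)-f^*\le2\|d\|^2/\mu_\epsilon.
\end{equation}
If $\mu_\epsilon=2\epsilon^2/\Delta$, this follows from $f(r)-f^*\le\Delta$ and $\|d\|>\epsilon$. Suppose that $\mu_\epsilon=\mu$ and $f(r)>f^*$. A closed convex function is continuous on a segment contained in its domain. Hence there is a point $x=\bar a+\theta(a-\bar a)$, with $\theta\in(0,1]$, such that $f(x)=f(r)$. Its projection on $\Omega$ is $\bar a$. By convexity and Assumption~\ref{as:growth},
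\[
f(x)-f^*\le\theta\,(f(a)-f^*)\le\|d\|\,\|x-\bar a\|\le\|d\|\sqrt{2(f(x)-f^*)/\mu},
\]
and \eqref{eq:gap} follows.

\medskip\noindent\textbf{Doubling steps.} In a rejected run, $\|s\|>\frac12\|d\|$. A doubling step thus requires $\tau(f(r)-f^*)>\frac1{16}\|d\|^2$. By \eqref{eq:gap}, it can occur only if
\begin{equation}\label{eq:doubling}
\tau=2^{4-m}\lambda>\mu_\epsilon/32.
\end{equation}

\noindent\textbf{Reduction steps.} In a reduction step, \eqref{eq:key} gives
\begin{equation}\label{eq:reduction}
(\lambda-\tau)D_h(a,p)\ge\tfrac14\|s\|^2>0.
\end{equation}
We claim that $\lambda>\nu/32$. If Assumption~\ref{as:EB} holds, then
\begin{equation}\label{eq:used}
D_h(a,p)\le\frac1{2\nu}\big(\|d\|+\|s\|\big)^2<\frac9{2\nu}\|s\|^2,
\end{equation}
and therefore $\lambda>\nu/18$. This is the only use that we make of Assumption~\ref{as:EB}. Suppose instead that $\nu\le\mu$. By \eqref{eq:reduction} we have $\tau<\lambda$, so $m>4$. A doubling step with $m=4$ has then already occurred at the current value of $\lambda$, and \eqref{eq:doubling} gives $\lambda>\mu_\epsilon/32\ge\nu/32$.

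\medskip\noindent\textbf{Counting the iterations.} Let $\lambda_*$ be the power of $1/4$ that lies in $(\nu/128,\nu/32]$, and let $\ell\doteq\log_2^+(\nu/\mu_\epsilon)$. By the previous paragraph, every value taken by $\lambda$ has the form $4^i\lambda_*$ with an integer $i\ge0$. At that value, \eqref{eq:doubling} implies $m<4+2i+\ell$. Hence every value of $m$ used with $\lambda=4^i\lambda_*$ satisfies
\[
m\le2(4+2i+\ell)\le2(4+\ell)(1+i/2).
\]
By Property~\ref{prop:AFG}, the number of iterations of such a run is at most
\[
\frac m{\sqrt\lambda}\le\frac{2\sqrt{128}\,(4+\ell)}{\sqrt\nu}\cdot\frac{1+i/2}{2^i}\le\bar n\,\frac{1+i/2}{2^i}\le\bar n.
\]
The initial run takes two iterations. This proves the second claim.

The rejected runs that share a value of $\lambda$ use distinct powers of two as values of $m$. The sum of their bounds $m/\sqrt\lambda$ is thus at most twice the largest one. All rejected runs together take at most
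\[
2\bar n\sum_{i\ge0}\frac{1+i/2}{2^i}=6\bar n
\]
iterations. Every accepted run halves $\|d\|$, so there are at most $1+\log_2^+(\|d_0\|/\epsilon)$ of them. Adding the initial run gives the third claim.\qed

\subsection{Proof of Property~\ref{prop:value}}\label{app:value}

Let $\rho\doteq\|r_0-\bar r_0\|$ and $F_\omega\doteq F+\frac\omega2\|\cdot-r_0\|^2$, and let $x_\omega$ be the minimizer of $F_\omega$. If $x_\omega=r_0$, then $r_0\in\Omega$ and the initial run returns $a=r_0$ and $d_0=0$. We can therefore suppose that $x_\omega\ne r_0$. From
\[
f^*+\tfrac\omega2\|x_\omega-r_0\|^2\le F_\omega(x_\omega)\le F_\omega(\bar r_0)=f^*+\tfrac\omega2\rho^2
\]
we get $0<\|x_\omega-r_0\|\le\rho$.

The function $F_\omega$ is $\omega$-strongly convex. It thus satisfies Assumption~\ref{as:growth} with $\mu=\omega$, and $\omega\|x-x_\omega\|\le\|s\|$ for all $s\in\partial F_\omega(x)$. It follows that the vector $s-\omega(x-r_0)\in\partial F(x)$ has norm at most $2\|s\|+\omega\rho$. As long as $\|d\|>\omega\rho$, Assumption~\ref{as:EB} for the original problem gives
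\[
D_h(a,p)\le\frac1{2\nu}\big(2\|d\|+2\|s\|+2\omega\rho\big)^2\le\frac{16}{2\nu}\big(\|d\|+\|s\|\big)^2.
\]
This is \eqref{eq:used} with $\nu/16$ in place of $\nu$. The parameter $\epsilon$ affects only the exit condition of Algorithm~\ref{alg:restart}. The proof of Property~\ref{prop:restart} therefore shows that $\|d\|\le\omega\rho$ after at most
\[
\frac{92}{\sqrt\nu}\left(4+\log_2\frac1\omega\right)\left(8+\log_2^+\frac{\|d_0\|}{\omega\rho}\right)
\]
iterations.

It remains to bound $\|d_0\|$. By \eqref{eq:coco}, the map $x\mapsto x-\nabla h(x)$ is nonexpansive. So is the proximal gradient map of $F_\omega$, which fixes $x_\omega$ and sends $r_0$ to the first anchor $a_0$. Since $d_0=(r_0-\nabla h(r_0))-(a_0-\nabla h(a_0))$, we have
\[
\|d_0\|\le\|r_0-a_0\|\le2\|r_0-x_\omega\|\le2\rho.
\]
This gives the stated number of iterations. From then on $\|d\|\le\omega\rho$, and strong convexity yields
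\[
f(a)\le F_\omega(a)\le F_\omega(x_\omega)+\frac{\|d\|^2}{2\omega}\le f^*+\omega\rho^2.
\]
\qed

\subsection{Proof of Property~\ref{prop:applications}}\label{app:applications}

In the three cases, Assumption~\ref{as:EB} follows from Property~\ref{prop:structure}(ii). We will also use that, for $x^*\in\Omega$ and $x\in\cX$,
\begin{equation}\label{eq:bregman}
D_h(x,x^*)\le f(x)-f^*,
\end{equation}
which holds because $-\nabla h(x^*)\in\partial\Psi_\cX(x^*)$.

\medskip\noindent\textbf{First claim.} This is Property~\ref{prop:value} with $\omega=\epsilon$.

\medskip\noindent\textbf{Second claim.} We solve the dual problem, with
\[
h(x)=\tfrac12\|G\T x+q\|_{Q^{-1}}^2+w\T x,\qquad\Psi=0,\qquad\cX=\{x:x\ge0\},\qquad r_0=0,\qquad\omega=\nu\epsilon^2/2.
\]
Let $A\doteq Q^{-1/2}G\T$ and $u(x)\doteq-Q^{-1}(q+G\T x)$, so that $u(0)=u_0$ and $\|u(x)-u(y)\|_Q=\|A(x-y)\|_2$. The primal constraints are linear and feasible. Hence $\Omega$ is not empty, and $u(x)=u^*$ on $\Omega$.

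Given $\hat x\in\Omega$, every solution of the linear program $\min\{w\T x:Ax=A\hat x,\ x\ge0\}$ belongs to $\Omega$. This program has a basic solution $x^*$. By \eqref{eq:nu},
\[
\|r_0-\bar r_0\|_R^2\le\|x^*\|_R^2\le\|Ax^*\|_2^2/\nu=\|u_0-u^*\|_Q^2/\nu.
\]
By \eqref{eq:bregman} and Property~\ref{prop:value},
\[
\|u(a)-u^*\|_Q^2=2D_h(a,x^*)\le2\omega\|r_0-\bar r_0\|_R^2\le\epsilon^2\|u_0-u^*\|_Q^2.
\]

\noindent\textbf{Third claim.} Let $\cX$ be the box, and take $\Psi=0$, $r_0=0$ and
\[
h(x)=\frac M2\|Ax-b\|_2^2+c\T x,\qquad M\doteq\frac{2\chi\|c\|_2}{\epsilon B\|A\|_2},\qquad R=M\|A\|_2^2\,I,\qquad\omega=\frac{\epsilon^2}{50\chi^3}.
\]
The linear program has a multiplier $y$ such that $c\T x\ge v^*+y\T(Ax-b)$ on $\cX$. Hence the convex quadratic function $h$ is bounded below on the polyhedron $\cX$ and attains its minimum $f^*\le v^*$. We have $\nu(\sqrt MA,R)=\sigma^2/\|A\|_2^2$, so Assumption~\ref{as:EB} holds with $\nu=\chi^{-2}$, whatever the size of $M$.

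We apply that assumption to a point $x^*\in\Omega$, with subgradient $0$, and to a feasible point of the linear program, with subgradient $c$. This gives
\[
\|Ax^*-b\|_2\le\frac{\chi\|c\|_2}{M\|A\|_2}=\frac{\epsilon B}2.
\]
As in the second claim, $x^*$ can be chosen as a vertex of $\{x\in\cX:Ax=Ax^*\}$. Then $x^*=x'+x''$, where $x''$ collects the entries at a finite upper bound and $x'$ is basic. We have $\|b\|_2+\|A\|_2\|x''\|_2\le B$, and thus $\|Ax'\|_2\le\frac32B$ and $\|A\|_2\|x^*\|_2\le\frac32\chi B+B\le\frac52\chi B$. Property~\ref{prop:value} gives
\[
f(a)-f^*\le\omega\|x^*\|_R^2\le\frac{M\epsilon^2B^2}{8\chi}=\frac{\epsilon B\|c\|_2}{4\|A\|_2}.
\]
Since $c\T a\le f(a)$ and $f^*\le v^*$, the bound on the cost follows. By \eqref{eq:bregman} and $\chi\ge1$, we also have $\|A(a-x^*)\|_2\le\epsilon B/2$, and hence $\|Aa-b\|_2\le\epsilon B$. The iteration count follows from $\log_250<6$.\qed

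\subsection{Proof of Property~\ref{prop:lower}}\label{app:lower}

\textbf{First claim.} Let $P(\xi)\doteq T_N\big((1+\nu-2\xi)/(1-\nu)\big)$, where $T_N$ is the Chebyshev polynomial of degree $N$. Let $\nu=\xi_0<\dots<\xi_N=1$ be the points at which $P(\xi_i)=(-1)^i$, and let $L_0,\dots,L_N$ be the associated Lagrange polynomials. On $(-\infty,\nu)$, the function $(-1)^iL_i$ is positive and strictly decreasing. The numbers $\zeta_i\doteq L_i(-\mu)-L_i(0)$ therefore have sign $(-1)^i$, and
\[
\Lambda\doteq\sum_{i=0}^N|\zeta_i|=P(-\mu)-P(0).
\]
We have $P(-\nu)=\cosh(N\theta)$, where $\cosh\theta=(1+3\nu)/(1-\nu)\le1+8\nu$, so that $0\le\theta\le4\sqrt\nu$. Since $P$ is convex on $(-\infty,\nu]$ and $P(0)\ge1$,
\begin{equation}\label{eq:Lambda}
\Lambda\le\frac\mu\nu\big(P(-\nu)-1\big)\le\frac\mu{2\nu}\,e^{4N\sqrt\nu}.
\end{equation}

Let $H\doteq\operatorname{diag}(0,\xi_0,\dots,\xi_N)$, and let $b$ be the unit vector with entries $1/\sqrt2$ and $\sqrt{|\zeta_i|/(2\Lambda)}$, $i=0,\dots,N$. Define
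\[
h(x)=\tfrac12x\T Hx-b\T x,\qquad\Psi(x)=\tfrac\mu2\|x\|_2^2.
\]
Assumptions~\ref{as:basic} and~\ref{as:growth} hold because $0\preceq H\preceq I$ and $f$ is $\mu$-strongly convex. Assumption~\ref{as:EB} holds because $\nu(H^{1/2},I)=\nu$.

A proximal call only rescales a vector, so $V_N$ is contained in the span of $b,Hb,\dots,H^{N-1}b$. For $x\in V_N$ we thus have $\nabla f(x)=-S(H)b$, where $S$ is a polynomial of degree at most $N$ with $S(-\mu)=1$. Lagrange interpolation and the Cauchy--Schwarz inequality give
\[
1=S(0)+\sum_{i=0}^N\zeta_iS(\xi_i)\le\sqrt{2+2\Lambda^2}\;\|S(H)b\|_2\le2\max\{1,\Lambda\}\,\|\nabla f(x)\|_2.
\]
As $\|\nabla f(0)\|_2=1$, the claim follows from \eqref{eq:Lambda}.

\medskip\noindent\textbf{Second claim.} Let $m\doteq N+2$ and $\eta\doteq\ln(1/(2\mu))/(N+1)$. For $i=1,\dots,m$, let
\[
\xi_i\doteq2e^{(i-1)\eta}\in[2,1/\mu],\qquad\alpha_i\doteq1/(\xi_i-1)\ge\mu.
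\]
The variable is a pair $x=(X,Y)$ of $m\times m$ matrices, and
\[
h(x)=\sum_{i,j}\Big(\tfrac14(X_{ij}-Y_{ij})^2-X_{ij}\Big),\qquad
\Psi(x)=\tfrac12\sum_{i,j}\big(\alpha_iX_{ij}^2+\alpha_jY_{ij}^2\big).
\]
The Hessian of $h$ has eigenvalues $0$ and $1$, and $f$ is $\mu$-strongly convex. Property~\ref{prop:structure}(ii) applies with a block diagonal matrix $A$ whose blocks are $2^{-1/2}[1\ \ {-1}]$, and it gives $\nu=1/2$. Moreover, $\|\nabla f(0)\|_2=m$.

Suppose that $k$ proximal calls have been made, with steps $\gamma_1,\dots,\gamma_k$. Let $\mathcal S_k\subseteq\R^m$ be the space of vectors with entries $S(\alpha_i)/\prod_{l\le k}(1+\gamma_l\alpha_i)$, where $S$ is a polynomial of degree at most $k$. These spaces are nested, contain the vector of ones, and satisfy $\dim\mathcal S_k\le k+1$.

By induction, for every $(X,Y)$ in the current subspace, all the columns of $X$ and $Y$ lie in $\mathcal S_k$. Indeed, a gradient call forms linear combinations of these columns and the vector of ones. A proximal call divides row $i$ of $X$ by $1+\gamma_{k+1}\alpha_i$, and multiplies each column of $Y$ by a scalar. For $x\in V_N$, the matrix $U\doteq(X-Y)/2$ therefore has rank at most $N+1$ and is singular.

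The entries of $\nabla f(x)$ are $Z_{ij}=\alpha_iX_{ij}+U_{ij}-1$ and $Z'_{ij}=\alpha_jY_{ij}-U_{ij}$. Eliminating $X_{ij}$ and $Y_{ij}$ gives
\[
U_{ij}=K_{ij}+\frac{(\xi_i-1)Z_{ij}-(\xi_j-1)Z'_{ij}}{\xi_i+\xi_j},\qquad K_{ij}\doteq\frac{\xi_i-1}{\xi_i+\xi_j}.
\]
Thus $|U_{ij}-K_{ij}|\le\max\{|Z_{ij}|,|Z'_{ij}|\}$, and $\|U-K\|_F\le\|\nabla f(x)\|_2$.

The classical formula for the inverse of a Cauchy matrix shows that $K$ is invertible, with
\[
(K^{-1})_{ij}=\frac{4\,\xi_i\xi_j\,\Pi_i\Pi_j}{(\xi_i+\xi_j)(\xi_j-1)},\qquad
\Pi_i\doteq\prod_{l\ne i}\frac{\xi_i+\xi_l}{\xi_i-\xi_l}.
\]
Since the $\xi_i$ form a geometric progression,
\[
\ln|\Pi_i|\le2\sum_{l\ge1}\ln\coth\frac{l\eta}2\le\frac2\eta\int_0^\infty\ln\coth\frac t2\,dt=\frac{\pi^2}{2\eta}.
\]
Using $\xi_j\le2(\xi_j-1)$, we obtain $|(K^{-1})_{ij}|\le8e^{\pi^2/\eta}$, and hence $\|K^{-1}\|_2\le8m\,e^{\pi^2/\eta}$. The distance from $K$ to a singular matrix is at least $1/\|K^{-1}\|_2$. We conclude that
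\[
\|\nabla f(x)\|_2\ge\frac{e^{-\pi^2/\eta}}{8m}=\frac{e^{-\pi^2/\eta}}{8m^2}\,\|\nabla f(0)\|_2,
\]
which is the claim.\qed

\end{document}
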